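# Projection Scheme with Vanishing Resolvent Parameters for Zero Points of Maximal Monotone Operators in $L^p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The projection scheme with errors of Wei and Zhou is studied for a maximal monotone operator that has a zero point. In $L^p$, $1<p<\infty$, it is proved to converge strongly if the resolvent parameters satisfy $r_n\ge\rho_n$ for a nonincreasing positive sequence with $\sum\rho_n^2=\infty$, the relaxation parameters stay away from $1$, and the weighted squared errors and their weights are $o(\min\{1,r_n\}^{q})$, where $q=\max\{2,p/(p-1)\}$. No square summable nonincreasing lower bound suffices, and $o$ cannot be replaced by $O$. The theorem extends to $W^{1,p}$ if $p\ge2$ or the initial point is $0$. We also characterize the parameter sequences that give convergence, with bounded errors, throughout the class of spaces considered by Wei and Zhou.

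**Keywords** Lyapunov functional; generalized projection operator; maximal monotone operator; vanishing resolvent parameters.

**MR(2020) Subject Classification** 47H05; 47J25

## 1. Introduction and preliminaries

Projecting the initial point onto two half-spaces, an idea of Haugazeau [1], makes the proximal point method strongly convergent. This was shown by Solodov and Svaiter [2] in Hilbert spaces and by Kamimura and Takahashi [3] in uniformly convex and uniformly smooth spaces. Bregman versions appear in [4, 5]. Wei and Zhou [6], motivated by elliptic problems in $W^{1,p}$, introduced the scheme with errors (2.1) below. Their theorem concerns smooth, uniformly convex spaces in which the duality mapping and its inverse are weakly sequentially continuous.

These results, like the recent Hilbert space statement [7, Theorem 5.3], keep the resolvent parameters $r_n$ away from $0$. For weak convergence of the ordinary proximal point method in Hilbert space, Brézis and Lions [8] needed only $\sum r_n^2=\infty$. In $L^p$ with $p<2$, estimating each projection step by the modulus of smoothness leads to the condition $\sum r_n^{p/(p-1)}=\infty$, whose exponent is unbounded as $p\to1$.

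Our main result, Theorem 2.2, shows that for nonincreasing lower bounds on $r_n$ the exponent $2$ suffices in every $L^p$, $1<p<\infty$, provided the relaxation parameters stay away from $1$ and the errors are small enough. Theorem 2.3 shows that this exponent and the order of the errors are optimal. We first determine, in Theorem 2.1, exactly which parameters work in all the spaces of [6]. No sequence $r_n\to0$ does, so Theorem 2.2 has to use the geometry of $L^p$.

Let $E$ be a real, smooth, uniformly convex Banach space. Its normalized duality mapping $J:E\to E^*$, the derivative of $\frac12\|\cdot\|^2$, is a bijection. A monotone operator $A\subset E\times E^*$ is maximal if and only if $R(J+rA)=E^*$ for all $r>0$, and then $Q_r^A=(J+rA)^{-1}J$ is single-valued [9].

**Definition 1.1** The Lyapunov functional is $\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. We write $D=\varphi/2$ and
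$$N_x(\xi)=\sup_{u\in E}\{\langle u,\xi\rangle-D(x+u,x)\},\qquad x\in E,\ \xi\in E^*.$$

Direct expansion gives
$$D(u,x)=D(u,y)+D(y,x)+\langle u-y,Jy-Jx\rangle.\tag{1.1}$$
The function $N_x$ is convex and nonnegative, with $N_x(0)=0$. By its definition and (1.1),
$$\langle u,\xi\rangle\le N_x(\xi)+D(x+u,x),\qquad N_x(Jy-Jx)=D(x,y).\tag{1.2}$$

**Definition 1.2** $E$ has property (U) if $Jx_n-Jz_n\rightharpoonup0$ whenever $\{x_n\}$ is bounded and $x_n-z_n\to0$.

Uniformly smooth spaces have (U). So does $E$ when $J$ is weakly sequentially continuous, as one sees by passing to weakly convergent subsequences.

**Lemma 1.1** [3, 9] (i) *If $\{x_n\}$ or $\{y_n\}$ is bounded and $D(x_n,y_n)\to0$, then $x_n-y_n\to0$.*

(ii) *On a nonempty closed convex set $C$, the function $D(\cdot,x)$ has a unique minimizer $Q_Cx$. It is the point $z\in C$ with $\langle u-z,Jz-Jx\rangle\ge0$ for all $u\in C$.*

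(iii) *If $A$ is maximal monotone, then $A^{-1}0$ is closed and convex. If $v_n\in Ay_n$, $y_n\rightharpoonup y$ and $v_n\to0$, then $0\in Ay$.*

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. By $L^p$ we mean the real Lebesgue space over an arbitrary measure space, with $1<p<\infty$. We put
$$q=\max\{2,p/(p-1)\},\qquad \Phi(x,u)=\int_{\{u\ne0\}}(|x|+|u|)^{p-2}u^2 .$$
The next two lemmas collect estimates of a familiar kind; approximate symmetry of Bregman distances is studied, for example, in [10]. The constants depend only on $p$, and on the bounded set when one is mentioned.

**Lemma 1.2** *Let $E$ be a closed subspace of $L^p$. There is a metric $d$ on $E$ such that*
$$D(x+u,x)\asymp(\|x\|+\|u\|)^{2-p}\Phi(x,u),\qquad D(y,x)\asymp d(x,y)^2.\tag{1.3}$$
*In particular, $D$ is symmetric and satisfies the triangle inequality up to constant factors. On bounded sets,*
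$$\|Jx-Jy\|^q\lesssim D(x,y).\tag{1.4}$$

**Proof** The functional $D$ of $E$ is the restriction of that of $L^p$. Write $s^{\langle k\rangle}=|s|^k\operatorname{sgn}s$. For real $s$ and $t\neq0$,
$$|s+t|^p-|s|^p-ps^{\langle p-1\rangle}t\asymp(|s|+|t|)^{p-2}t^2\asymp\big((s+t)^{\langle p/2\rangle}-s^{\langle p/2\rangle}\big)^2 .$$
Indeed, by homogeneity we may take $s=1$. The ratios are then continuous and positive, with finite positive limits at $t=0,\pm\infty$.

Let $y=x+u$, $a=\|x\|$, $b=\|y\|$. We may assume $ab>0$, the other case being immediate. Put $\vartheta=1-\langle y,Jx\rangle/(ab)\in[0,2]$. Then
$$D(y,x)=\tfrac12(a-b)^2+ab\vartheta,\qquad \Phi(x,u)\asymp\big[b^p-a^p-pa^{p-1}(b-a)\big]+pa^{p-1}b\vartheta .$$
If $\frac12\le a/b\le2$, the first relation in (1.3) follows term by term. Otherwise the two expressions are comparable to $\max\{a,b\}^2$ and $\max\{a,b\}^p$, and it follows again.

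Let $Vx=\|x\|^{1-p/2}x^{\langle p/2\rangle}$, $V0=0$, be the homogeneous Mazur map into $L^2$, and let $d(x,y)=\|Vx-Vy\|_2$. Then
$$d(x,y)^2=(a-b)^2+ab\,d(x/a,y/b)^2,$$
and the scalar estimates give $d(x/a,y/b)^2\asymp\vartheta$. This proves (1.3).

By (1.3), with Hölder's inequality if $p>2$, we have $D(x+u,x)\lesssim\|u\|^{q/(q-1)}$ on bounded sets. In (1.2) take $\xi=Jy-Jx$ and choose $u$ with $\langle u,\xi\rangle=\|u\|\|\xi\|$ and $\|u\|=c\|\xi\|^{q-1}$. For small $c>0$ this gives (1.4). □

**Lemma 1.3** *Let $1<p<2$ and let $E$ be a closed subspace of $L^p$.*

(i) *For measurable $Z$, $\|u1_Z\|^2\le\Phi(x,u)(\|x1_Z\|+\|u1_Z\|)^{2-p}$. Moreover,*
$$\|u\|^2\lesssim D(x+u,x)\lesssim(\|x\|+\|u\|)^{2-p}\|u\|^p.$$

(ii) *For real $t$,*
$$D(x+tu,x)\lesssim\max\{|t|^p,t^2\}D(x+u,x),\qquad N_x(t\xi)\lesssim\max\{t^2,|t|^q\}N_x(\xi).$$
*Also $N_x(\xi\pm\xi')\lesssim N_x(\xi)+N_x(\xi')$.*

(iii) *If $\delta>0$ and $N_x(\xi)\le\delta\|\xi\|$, then $\|\xi\|\lesssim\delta^{p-1}(\|x\|+\delta)^{2-p}$.*

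**Proof** Part (i) follows from Hölder's inequality, (1.3), and $\Phi(x,u)\le\|u\|^p$.

For (ii), note that $\Phi(x,tu)\le\max\{|t|^p,t^2\}\Phi(x,u)$. This gives the first estimate if $|t|\le1$ or $\|tu\|\le\|x\|$. In the remaining case, (i) gives $D(x+tu,x)\lesssim t^2\|u\|^2\lesssim t^2D(x+u,x)$.

Now let $t\ne0$ and $K=C\max\{t^2,|t|^q\}$, with $C$ large. The first estimate yields $D(x+tu/K,x)\le D(x+u,x)/K$ for all $u$, whence $N_x(t\xi)\le KN_x(\xi)$. Convexity then gives the estimate for $\xi\pm\xi'$.

For (iii), use (i) and (1.2) with $\|u\|=2\delta$ and $\langle u,\xi\rangle=2\delta\|\xi\|$. □

## 2. Main results

Throughout this section $E$ is smooth and uniformly convex, and $A\subset E\times E^*$ is maximal monotone with $A^{-1}0\ne\emptyset$. Given $x_0\in E$, $r_n>0$, $\alpha_n,\beta_n\in[0,1]$ and errors $e_n\in E$, put
$$b_n=(1-\alpha_n)\beta_n,\qquad c_n=(1-\alpha_n)(1-\beta_n).$$
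The scheme of [6] reads
$$\begin{cases}y_n=Q^A_{r_n}x_n,\\ Jz_n=\alpha_nJx_n+b_nJy_n+c_nJe_n,\\ H_n=\{u\in E:\varphi(u,z_n)\le(1-c_n)\varphi(u,x_n)+c_n\varphi(u,e_n)\},\\ W_n=\{u\in E:\langle u-x_n,Jx_0-Jx_n\rangle\le0\},\\ x_{n+1}=Q_{H_n\cap W_n}x_0,\qquad n\ge0.\end{cases}\tag{2.1}$$
We use the notation
$$\hat x=Q_{A^{-1}0}x_0,\quad \hat r_n=\min\{1,r_n\},\quad \varepsilon_n=c_n(1+\|e_n\|^2),\quad v_n=(Jx_n-Jy_n)/r_n\in Ay_n,$$
$$f(x)=D(x,x_0),\quad g(x)=Jx-Jx_0,\quad \Delta_n=f(x_{n+1})-f(x_n),$$
$$P_n(u)=\langle u-x_n,g(x_n)\rangle,\qquad G_n(u)=(1-c_n)D(u,x_n)+c_nD(u,e_n)-D(u,z_n).$$
Thus $W_n=\{P_n\ge0\}$ and $H_n=\{G_n\ge0\}$. By (1.1),
$$f(u)=f(x)+\langle u-x,g(x)\rangle+D(u,x).\tag{2.2}$$
From now on constants may depend on the data of the scheme, but not on running indices.

**Lemma 2.1** *The scheme is well defined, and $H_n\cap W_n\subset W_{n+1}$. The sequences $\{x_n\}$, $\{y_n\}$ are bounded, $f(x_n)$ increases to a limit $\ell\le f(\hat x)$, and*
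$$D(x_{n+1},x_n)\le\Delta_n,\qquad D(x_{n+1},z_n)\lesssim\Delta_n+\varepsilon_n,\qquad\sum\Delta_n<\infty.\tag{2.3}$$
*If $\ell=f(\hat x)$, then $x_n\to\hat x$.*

**Proof** The function $G_n$ is affine, with linear part $-b_nr_nv_n$. Since $D(u,J^{-1}\xi)$ is convex in $\xi$,
$$G_n(u)\ge b_n[D(u,x_n)-D(u,y_n)]=b_n[D(y_n,x_n)+r_n\langle y_n-u,v_n\rangle].\tag{2.4}$$
The bracket is nonnegative for $u\in A^{-1}0$, so $A^{-1}0\subset H_n$ and $D(\hat x,y_n)\le D(\hat x,x_n)$. Lemma 1.1(ii) gives $H_n\cap W_n\subset W_{n+1}$. As $W_0=E$, induction shows that every $x_n$ is defined and $A^{-1}0\subset W_n$.

By (2.2), $D(u,x_n)\le f(u)-f(x_n)$ for $u\in W_n$. The remaining claims follow by taking $u=\hat x$ and $u=x_{n+1}$, and using $x_{n+1}\in H_n$ and Lemma 1.1(i). □

We also need the classical regularization path. The facts used are proved here for completeness.

**Lemma 2.2** *For $\kappa>0$ let $a(\kappa)=Q^A_{1/\kappa}x_0$, so that $-\kappa g(a(\kappa))\in Aa(\kappa)$. These points form a bounded set. For $a=a(\kappa)$ and $a'=a(\kappa')$,*
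$$\kappa D(a',a)+\kappa'D(a,a')\le(\kappa-\kappa')(f(a')-f(a)).\tag{2.5}$$
*The function $f(a(\kappa))$ is continuous and nonincreasing. Its limit at $0$ is at least $f(\hat x)$, and its limit at $\infty$ is at most $\inf_{\operatorname{dom}A}f$.*

**Proof** As above, $D(\hat x,a)\le D(\hat x,x_0)$, which gives boundedness. Monotonicity gives $\langle a'-a,\kappa g(a)-\kappa'g(a')\rangle\ge0$, and by (2.2) this is (2.5). Hence $f(a(\kappa))$ is nonincreasing, and it is continuous by Lemma 1.1(i).

As $\kappa\to0$, weak cluster points of $a(\kappa)$ are zero points by Lemma 1.1(iii), and $f$ is weakly lower semicontinuous. This gives the first limit. For $u^*\in Au$ we have $f(u)-f(a)\ge\langle u-a,g(a)\rangle\ge-\langle u-a,u^*\rangle/\kappa$, which gives the second. □

**Lemma 2.3** *Suppose that $\{x_n\}$ does not converge to $\hat x$. Then there is $w\in E$ such that, for all $n$,*
$$G_n(w)\gtrsim b_n\hat r_n,\qquad\|Jx_n-Jy_n\|\gtrsim\hat r_n.\tag{2.6}$$
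*If $E$ is a closed subspace of $L^p$, then also*
$$(b_n\hat r_n)^q\lesssim\Delta_n+\varepsilon_n.\tag{2.7}$$

**Proof** Since $\ell<f(\hat x)$, we can fix $a=a(\kappa)$ and $\ell'$ with $\ell<\ell'<f(a)$. By monotonicity and (2.2),
$$\langle y_n-\hat x,v_n\rangle\ge0,\qquad\langle y_n-a,v_n\rangle\ge\kappa(f(a)-f(y_n)).$$
For $w=(1-t)\hat x+ta$ with $0<t<1$, it follows that
$$D(w,x_n)-D(w,y_n)\ge D(y_n,x_n)+t\,r_n\langle y_n-a,v_n\rangle .$$
If $f(y_n)\le\ell'$, the right side is at least $t\kappa(f(a)-\ell')r_n$. For the other indices $\|y_n-x_n\|$ is bounded away from $0$, because $f$ is Lipschitz on bounded sets. For them $D(y_n,x_n)\ge c>0$ by Lemma 1.1(i). Since $\{r_nv_n\}$ is bounded, the right side is then at least $c/2$ if $t$ is fixed small enough.

Thus $D(w,x_n)-D(w,y_n)\gtrsim\hat r_n$. This gives (2.6), by (2.4) and because $D(w,J^{-1}\xi)$ is Lipschitz in $\xi$ on bounded sets. Next,
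$$G_n(w)\le\tfrac12(\|x_n\|^2-\|z_n\|^2)-\langle w,Jx_n-Jz_n\rangle+C\varepsilon_n.\tag{2.8}$$
Estimate (2.7) is trivial when $\varepsilon_n>1$. For the other indices the $z_n$ are bounded, so $b_n\hat r_n\lesssim\|Jx_n-Jz_n\|+\varepsilon_n$. Comparing $Jx_n$ and $Jz_n$ with $Jx_{n+1}$ by (1.4) and (2.3) proves (2.7). □

**Theorem 2.1** *For sequences $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$, the following are equivalent.*

(a) *There is a subsequence with $\inf_i(1-\alpha_{n_i})\hat r_{n_i}>0$ and $\beta_{n_i}\to1$.*

(b) *In every smooth, uniformly convex space with property* (U), *$x_n\to Q_{A^{-1}0}x_0$ for all $A$, $x_0$ and bounded $\{e_n\}$.*

(c) *The same convergence holds in every two-dimensional smooth, uniformly convex space, for all $A$ and $x_0$, with $e_n=0$.*

**Proof** Since (b) implies (c), two steps remain.

Step 1. (a) implies (b).

Along the subsequence, $\varepsilon_n\to0$, so $x_n-z_n\to0$ by (2.3). By (U) and (2.8), $\limsup_iG_{n_i}(w)\le0$ for every $w$. Since $\liminf_ib_{n_i}\hat r_{n_i}>0$, (2.6) cannot hold.

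Step 2. If (a) fails, so does (c).

Put $s_n=(1-\alpha_n)\hat r_n$, $\zeta_0=\frac14$, $\zeta_{n+1}=\zeta_n^2/2$, and
$$\omega(s)=\inf\big(\{1\}\cup\{c_n+\zeta_n^2/2:s_n\ge s\}\big),\qquad0<s\le1.$$
This function is nondecreasing. It is positive because (a) fails and $1-\beta_n\le c_n/s$ when $s_n\ge s$. The function $\Theta(t)=\frac14\int_0^t(t-s)\omega(s)\,ds$ is $C^1$ and strictly convex. On $(0,\frac12]$ it satisfies $\Theta\le\omega/32$ and $\Theta'\le\frac18$.

Extend the graph of $1-\Theta$ over $[0,\frac12]$ to a strictly convex $C^1$ arc ending at $(1,0)$ with vertical tangent. This arc, its negative, and the Euclidean unit arcs in the second and fourth quadrants form the unit circle of a smooth, strictly convex norm $\|\cdot\|_*$. Let $E$ be $\mathbb R^2$ with the norm dual to it.

Put $\psi(t)=\frac12\|(t,1)\|_*^2\ge\frac12$. The first coordinate of $J^{-1}(t,1)$ is $\psi'(t)$. For $t\le0$ we have $\psi(t)=\frac12(1+t^2)$ and $J(t,1)=(t,1)$. For $0<t\le\frac12$,
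$$2\psi(t)\le(1-\Theta(t))^{-2}\le1+\omega(t).$$
Let $K=\psi'(\frac14)>0$, and let $A$ be the subdifferential of $u\mapsto\frac12\max\{0,K-u_1\}$, so that $A^{-1}0=\{u_1\ge K\}$. Take $x_0=(-\frac14,1)$ and $e_n=0$. We show by induction that $x_n=(t_n,1)$ with $-\frac14\le t_n\le-\zeta_n$. This excludes convergence to a zero point.

If $b_n=0$, then $H_n=E$ and $x_{n+1}=x_n$. Let $b_n>0$. We have $Jy_n=(\min\{t_n+r_n/2,\frac14\},1)$ and $b_n/(1-c_n)\le1-\alpha_n$. Hence $Jz_n=(1-c_n)(t_n+\sigma,1)$ with $0<\sigma\le s_n/2$. Expanding $G_n$ gives $H_n=\{u_1\ge\theta\}$, where
$$\sigma\theta=(1-c_n)\psi(t_n+\sigma)-\psi(t_n).$$
If $t_n+\sigma\le0$, then $\theta\le t_n+\sigma/2\le-\zeta_n/2$. Otherwise
$$\sigma\theta\le\tfrac12\big(\omega(s_n)-c_n-t_n^2\big)\le-\zeta_n^2/4.$$
In both cases $\theta\le-\zeta_{n+1}$. By Lemma 1.1(ii), $x_{n+1}=(\max\{t_n,\theta\},1)$, which completes the induction. □

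**Remark 2.1** The spaces of [6] have (U) and include those in (c). So (a) is the exact parameter condition for the conclusion of [6, Theorem 2.1]. That theorem assumes $\liminf r_n>0$, $\beta_n\to1$ and $\liminf\alpha_n>0$. The last hypothesis needs correction, since $\alpha_n\equiv1$ gives $x_n\equiv x_0$. Under the first two, (a) says $\liminf\alpha_n<1$. A subsequential condition of this kind was used for the shrinking projection method by Kimura and Takahashi [11].

**Theorem 2.2** *Let $1<p<\infty$, $q=\max\{2,p/(p-1)\}$, and let $E$ be a closed subspace of $L^p$. If $p<2$, assume that $E=L^p$ or $x_0=0$. Suppose that*

(i) *$r_n\ge\rho_n$, where $\{\rho_n\}$ is positive and nonincreasing and $\sum\rho_n^2=\infty$;*

(ii) *$\limsup\alpha_n<1$;*

(iii) *$(1-\beta_n)(1+\|e_n\|^2)=o(\hat r_n^{\,q})$.*

*Then the sequence generated by* (2.1) *converges strongly to $Q_{A^{-1}0}x_0$.*

**Proof** Suppose not. For large $n$, $b_n$ is bounded away from $0$, and $\varepsilon_n=o(\hat r_n^{\,q})$. So (2.7) gives $\sum\hat r_n^{\,q}<\infty$. For $p\ge2$ this contradicts (i). Hence we may assume $p<2$ and $r_n\to0$.

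We prove $\sum\rho_n^2<\infty$ in six steps. The approximate symmetry and triangle inequality of $D$ are used without comment.

Step 1. Multipliers of the projection.

For large $n$ put $h_n=G_n/(b_nr_n)$ and $\delta_n=D(x_n,y_n)/r_n$. The affine function $h_n$ has linear part $-v_n$. By (2.4) and (2.6),
$$h_n(u)\ge\langle y_n-u,v_n\rangle,\qquad h_n(w)\gtrsim1.\tag{2.9}$$
The point $x_{n+1}$ minimizes $f$ under the two affine constraints $P_n\ge0$, $h_n\ge0$. So there are $\lambda_n,\mu_n\ge0$ with
$$g(x_{n+1})=\lambda_ng(x_n)-\mu_nv_n,\qquad\lambda_nP_n(x_{n+1})=\mu_nh_n(x_{n+1})=0.$$
This gives the aggregation identity familiar from bundle methods:
$$P_{n+1}=\lambda_nP_n+\mu_nh_n.\tag{2.10}$$
We claim that, for large $n$,
$$\Delta_n>0,\qquad\mu_n\delta_n\asymp\Delta_n,\qquad\mu_n\gtrsim r_n.\tag{2.11}$$

By (1.4) and (2.6), $D(x_n,y_n)\gtrsim r_n^q$, so $\varepsilon_n=o(D(x_n,y_n))$. Apply Lemma 1.3(ii) and the convexity of $N_{x_n}$ to
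$$b_n(Jy_n-Jx_n)=(Jz_n-Jx_n)-c_n(Je_n-Jx_n).$$
We get $D(x_n,y_n)\lesssim D(x_n,z_n)+c_nD(x_n,e_n)$. The last term is $O(\varepsilon_n)$ and can be absorbed. Therefore
$$-G_n(x_n)=D(x_n,z_n)-c_nD(x_n,e_n)\gtrsim D(x_n,y_n).$$
The reverse estimate follows from (2.4), so $-h_n(x_n)\asymp\delta_n$. Also $D(x_n,z_n)\lesssim\Delta_n+\varepsilon_n$ by (2.3), so $0<r_n\delta_n\lesssim\Delta_n$. Finally, evaluating (2.10) at $x_n$ and using (2.2) gives
$$-\mu_nh_n(x_n)=\Delta_n+D(x_n,x_{n+1})\asymp\Delta_n.$$
These three relations prove (2.11).

Fix $n_0$ so that $r_n\le1$ and (2.9)–(2.11) hold for $n\ge n_0-1$.

Step 2. Selection of one index in each block.

Define $M_{n_0}=1$ and $M_{n+1}=\lambda_nM_n+\mu_n>0$. The point $w$ lies in every $H_n$, hence in every $W_n$. So $P_{n_0}(w)\ge\mu_{n_0-1}h_{n_0-1}(w)>0$. By (2.9), (2.10) and induction, $P_n(w)\ge cM_n$ for a fixed $c>0$. Hence $M=\sup M_n$ is finite, and $\mu_n\le M$ for $n\ge n_0$.

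By (i) and (2.11), $\sum\mu_n=\infty$. Divide $\{n\ge n_0\}$ into consecutive finite blocks $I_0,I_1,\dots$ with
$$4M\le\sum_{n\in I_j}\mu_n\le5M,$$
and put $\pi_j=\sum_{n\in I_j}\Delta_n$. Since $(1-\lambda_n)M_n=\mu_n+M_n-M_{n+1}$,
$$\sum_{n\in I_j}(1-\lambda_n)M_n\ge\sum_{n\in I_j}\mu_n-M.$$
Call $n$ *good* if $1-\lambda_n\ge\mu_n/(2M)$. Any other index contributes at most $\mu_n/2$ to the left side. So the sum of $1-\lambda_n$ over the good $n\in I_j$ is at least $1$. Consequently there is a good $m=m_j\in I_j$ with $\Delta_m\le(1-\lambda_m)\pi_j$.

Put $\tau_j=(1-\lambda_m)r_m/\mu_m$. Then $r_m\lesssim\tau_j\lesssim1$, and
$$\tau_jg(x_m)=(Jy_m-Jx_m)-\frac{r_m}{\mu_m}(Jx_{m+1}-Jx_m).$$
Lemma 1.3(ii) and (2.11) give the key estimate
$$N_{x_m}(\tau_jg(x_m))+D(y_m,x_m)\lesssim\frac{r_m}{\mu_m}\Delta_m\le\tau_j\pi_j.\tag{2.12}$$
Because $\{\rho_n\}$ is nonincreasing,
$$\sum_{n\in I_{j+1}}\rho_n^2\le r_{m_j}\sum_{n\in I_{j+1}}r_n\lesssim\tau_j.$$
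It therefore suffices to prove $\sum\tau_j<\infty$.

If $x_0=0$, then $N_{x_m}(\tau_jg(x_m))=\frac12\tau_j^2\|x_m\|^2\ge\tau_j^2f(x_{n_0})$, and $f(x_{n_0})>0$. So $\tau_j\lesssim\pi_j$, which finishes this case. From now on $E=L^p$.

Step 3. Reduction to the case $\inf_{\operatorname{dom}A}f<\ell$.

Put
$$T_j=\ell-f(x_{m_j})>0,\qquad B_j=2^{-j}+\sum_{i\le j}2^{i-j}\pi_i,\qquad S_j=\sum_{i\ge j}B_i.$$
Then $S_j=2B_j+2\sum_{i>j}\pi_i\le2B_j+2T_j$, and all three sequences tend to $0$. Comparison with $\int_0^{S_0}s^{-\theta}ds$ shows that
$$\sum_jB_jS_j^{-\theta}<\infty\qquad(0\le\theta<1).\tag{2.13}$$
When $j$ is fixed we drop it from the notation and write $x=x_m$. By (2.2), $\langle x-x_0,g(x)\rangle\ge f(x)\ge f(x_{n_0})$, so $\|g(x)\|\gtrsim1$. By (2.12) and Lemma 1.3(iii),
$$\tau\lesssim B^{p-1}(\|x\|+B)^{2-p}\lesssim B^{p-1}.\tag{2.14}$$
By (2.12) and (1.2),
$$\tau\langle u,g(x)\rangle\le C\tau B+D(x+u,x)\qquad(u\in E).\tag{2.15}$$

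Suppose $f\ge\ell$ on $\operatorname{dom}A$. Then (2.2), (2.12) and (2.15) give
$$T\le f(y_m)-f(x)=\langle y_m-x,g(x)\rangle+D(y_m,x)\lesssim B.$$
So $S\lesssim B$ and $\tau\lesssim BS^{-(2-p)}$, which is summable.

We may thus assume that $f(u)<\ell$ for some $u\in\operatorname{dom}A$. By (2.9) and monotonicity, $h_n(u)$ is bounded below, so $P_n(u)\ge-CM_n$. On the other hand, $P_n(u)\le f(u)-f(x_n)\to f(u)-\ell<0$. Hence $\inf M_n>0$.

Step 4. The selected iterates approach the regularization path.

By Lemma 2.2 there is $t_0>0$ such that, for every $t\in[0,t_0]$, we can choose $\kappa_t>0$ for which $a_t=a(\kappa_t)$ satisfies $f(a_t)=\ell-t$. Necessarily $\kappa_t$ increases with $t$. By (2.5),
$$d(a_t,a_{t'})^2\lesssim(\kappa_t-\kappa_{t'})(t-t').$$
Put $\bar x=a_0$, $\bar g=g(\bar x)$, $t_i=2^{-i}t_0$ and $\chi_i=\kappa_{t_i}-\kappa_{t_{i+1}}$. Then $\sum\chi_i<\infty$. For $t_{i+1}<t\le t_i$, the triangle inequality gives $d(a_t,\bar x)\lesssim\sum_{l\ge i}(\chi_lt_l)^{1/2}$. By the Cauchy–Schwarz inequality,
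$$D(a_t,\bar x)\lesssim\eta(t)\,t,\qquad\text{where }\ \eta(t)=\eta_i=\sum_{l\ge i}2^{(i-l)/2}\chi_l\ \text{ and }\ \sum_i\eta_i<\infty.\tag{2.16}$$

Let $j$ be large, and put $\Lambda_k=\prod_{k<l<m}\lambda_l$ and $\omega_k=\Lambda_k\mu_k$. Iterating (2.10) gives
$$P_m=\Lambda_{n_0-1}P_{n_0}+\sum_{k=n_0}^{m-1}\omega_kh_k.\tag{2.17}$$
Since $\lambda_l=(M_{l+1}/M_l)(1-\mu_l/M_{l+1})$ and $\inf M_n>0$, we have $\Lambda_k\lesssim\exp(-\sum_{k<l<m}\mu_l/M)$. Thus $\Lambda_k\lesssim2^{i-j}$ for $k\in I_i$, and $\Lambda_{n_0-1}\lesssim2^{-j}$. With (2.11) this gives
$$\sum_k\omega_k\le M_m\le M,\qquad\Lambda_{n_0-1}+\sum_k\omega_k\delta_k\lesssim B.\tag{2.18}$$

Let $a=a_T$ and $u_k=y_k-x_k$. For $n_0\le k<m$ we have $f(a)=f(x)\ge f(x_k)$. So (2.9), monotonicity and (2.2) yield
$$h_k(a)\ge\kappa_T\langle a-y_k,g(a)\rangle\ge\kappa_T\big[D(x_k,a)-\langle u_k,g(a)\rangle\big].$$
For $L\ge1$, by (1.2), Lemma 1.3(ii) and $D(x_k,y_k)\le\delta_k$,
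$$L\langle u_k,g(a)-\bar g\rangle\le D(x_k+Lu_k,x_k)+N_{x_k}(Ja-J\bar x)\lesssim L^2\delta_k+D(x_k,a)+D(a,\bar x).$$
The implied constant does not depend on $L$. Fix $L$ so large that, after division by $L$, the coefficient of $D(x_k,a)$ is at most $\frac12$. Since $D(x_k,\bar x)\lesssim D(x_k,a)+D(a,\bar x)$, there is a constant $c_*>0$ such that
$$h_k(a)\ge-C\big[R_k+\delta_k+D(a,\bar x)\big],\qquad R_k=\max\{0,\langle u_k,\bar g\rangle-c_*D(x_k,\bar x)\}.$$
By (2.2), $P_m(a)=-D(a,x)$. Evaluating (2.17) at $a$ and using (2.16) and (2.18), we obtain
$$D(x,\bar x)\lesssim\eta(T)T+B+\sum_k\omega_kR_k.\tag{2.19}$$
By Lemma 1.3(i), $R_k\lesssim\|u_k\|\lesssim\delta_k^{1/2}$. So the last sum is $O(B^{1/2})$, and $x_{m_j}\to\bar x$.

Step 5. The case where the pointwise product $\bar x\bar g$ is not zero almost everywhere.

Take $u=t|x|\operatorname{sgn}\bar g$ in (2.15), with $0<t\le1$. By (1.3), $D(x+u,x)\lesssim t^2$. By Step 4 and (1.4),
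$$\langle|x|\operatorname{sgn}\bar g,\,g(x)\rangle\to\int|\bar x\bar g|>0.$$
So $\tau t\lesssim\tau B+t^2$ for large $j$. Taking $t$ to be a small fixed multiple of $\tau$ gives $\tau\lesssim B$, which is summable.

Step 6. The case $\bar x\bar g=0$ almost everywhere.

Let $Z=\{\bar x=0\}$, so that $\bar g$ vanishes outside $Z$. Put $s=p$ if $\bar x\ne0$, and $s=2$ if $\bar x=0$. Restricting the integral in (1.3) to $Z$ gives
$$\|x_k\|^{2-p}\|x_k1_Z\|^p\lesssim D(x_k,\bar x),\qquad\|x_k1_Z\|^s\lesssim D(x_k,\bar x).\tag{2.20}$$

We first improve the bound on $R_k$. For $\xi=Jy_k-Jx_k$, (2.6) gives $N_{x_k}(\xi)=r_k\delta_k\lesssim\delta_k\|\xi\|$. By Lemma 1.3(iii),
$$D(y_k,x_k)\lesssim\delta_k^p(\|x_k\|+\delta_k)^{2-p}.$$
By (1.3), either $\|u_k\|\le\delta_k$ or $\Phi(x_k,u_k)\lesssim\delta_k^p$. Using Lemma 1.3(i) in the second case, we get in both cases
$$|\langle u_k,\bar g\rangle|\lesssim\|u_k1_Z\|\lesssim\delta_k+\delta_k^{p/2}\|x_k1_Z\|^{1-p/2}.$$
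Young's inequality and (2.20) now give
$$R_k\lesssim\delta_k+\delta_k^\gamma,\qquad\gamma=\frac{ps}{2s-2+p}\in(0,1).$$
By (2.18), (2.19) and Hölder's inequality,
$$D(x,\bar x)\lesssim\eta(T)T+B^\gamma.\tag{2.21}$$

Next take $u=-t\,x1_Z$ in (2.15), with $0<t\le1$. By (1.3) and (2.20), $D(x+u,x)\lesssim t^2D(x,\bar x)$. Moreover, by (2.2) and (2.20),
$$\langle-x1_Z,g(x)\rangle=\langle\bar x-x,\bar g\rangle-\|x\|^{2-p}\|x1_Z\|^p\ge T-CD(x,\bar x).$$
Hence there is a constant $C_1$ such that
$$\tau t\,\big(T-C_1D(x,\bar x)\big)\le C_1\tau B+C_1t^2D(x,\bar x)\qquad(0<t\le1).\tag{2.22}$$

For $\nu\in[0,1)$ put $\gamma'=\gamma/(1+\nu)$ and
$$\theta=\frac{2-p}{\gamma'}\quad\text{if }\bar x\ne0,\qquad\theta=(2-p)\Big(\frac1{\gamma'}-\frac12\Big)\quad\text{if }\bar x=0.$$
At $\nu=0$ these numbers are $1-4(p-1)^2/p^2$ and $(2-p)/p$, respectively. Both are less than $1$, so we may fix $\nu>0$ with $\theta<1$. We divide the large indices $j$ into two classes.

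*Indices with $T<B^{\gamma'}$.* Here $S\lesssim B^{\gamma'}$, and $D(x,\bar x)\lesssim B^{\gamma'}$ by (2.21). If $\bar x=0$, it follows that $\|x\|+B\lesssim B^{\gamma'/2}$. Whether or not $\bar x=0$, (2.14) gives
$$\tau\lesssim B^{1-\gamma'\theta}\lesssim BS^{-\theta}.$$
This is summable by (2.13).

*Indices with $B^\gamma\le T^{1+\nu}$.* Here $B=o(T)$, and $D(x,\bar x)\lesssim(\eta(T)+T^\nu)T=o(T)$. So for large $j$ we have $S\le4T$ and $C_1D(x,\bar x)\le T/2$, and we may take $t=4C_1B/T$ in (2.22). This gives
$$\tau\lesssim\frac{B\,D(x,\bar x)}{T^2}\lesssim\frac{B\,\eta(T)}{T}+BS^{\nu-1}.$$
The second term is summable by (2.13). For the first, fix $i$ and consider the indices of this class with $t_{i+1}<T_j\le t_i$. If $j'$ is the least of them, their $B_j$ add up to at most $S_{j'}\le4t_i$. So they contribute at most $8\eta_i$, and $\sum\eta_i<\infty$.

Thus $\sum\tau_j<\infty$ in every case. By Step 2, $\sum\rho_n^2<\infty$, contrary to (i). □

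**Theorem 2.3** *Let $1<p<\infty$, and let $E$ be a closed subspace of $L^p$ containing two disjointly supported unit vectors. Take $\alpha_n=0$ and $e_n=0$.*

(i) *Let $\{\rho_n\}$ be positive and nonincreasing with $\sum\rho_n^2<\infty$. Then there are a maximal monotone $A$ with $A^{-1}0\neq\emptyset$ and parameters $r_n\ge\rho_n$ for which* (2.1), *with $x_0=0$ and $\beta_n=1$, stays at positive distance from $A^{-1}0$.*

(ii) *Let $r_n\le1$ and $\inf(1-\beta_n)/r_n^q>0$. Then there are such an $A$ and $x_0\notin A^{-1}0$ with $x_n=x_0$ for all $n$.*

**Proof** Let $\phi_1,\phi_2$ be the two vectors and $F$ their span. The mapping $J$ sends $F$ onto the span of $J\phi_1,J\phi_2$, which we identify with $F^*$.

(i) Use coordinates $(s,t)$ on $F$ along $\phi_1-\phi_2$ and $\phi_1+\phi_2$, and dual coordinates on $F^*$. Near $(0,1)$ the function $\frac12\|\cdot\|^2$ is $C^\infty$, even in $s$, and has positive definite Hessian. Scale the coordinates so that $J(0,1)=(0,1)$ and $J'(0,1)$ is the identity. Then $J(s,t)=((1+o(1))s,\,1+o(1))$ as $(s,t)\to(0,1)$.

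Let $\sigma_n=\epsilon\rho_n$. Below, $o(1)$ refers to $\epsilon\to0$ and is uniform in $n$. For $n\ge1$ define
$$x_n=((-1)^n\sigma_n,t_n),\qquad v_n=((-1)^n/2,-1),$$
where $t_1=1$ and $t_{n+1}$ is determined by $\langle x_{n+1}-x_n,Jx_n\rangle=0$. For small $\epsilon$, induction gives $0\le t_{n+1}-t_n\le3\sigma_n^2$ and $1\le t_n\le1+3\epsilon^2\sum_k\rho_k^2$. In particular $x_n=(0,1)+o(1)$.

For $0<r\le2\sigma_n$ let $y_n(r)=J^{-1}(Jx_n-rv_n)$. Taylor's formula gives
$$y_n(r)=x_n-r(v_n+o(1)),\qquad D(x_n,y_n(r))/r=(\tfrac58+o(1))r.$$
Also $\langle x_n-x_{n+1},v_n\rangle=(\frac12+o(1))(\sigma_n+\sigma_{n+1})$. By continuity there is $r_n=(\frac45+o(1))(\sigma_n+\sigma_{n+1})$ such that $y_n=y_n(r_n)$ satisfies
$$D(x_n,y_n)=r_n\langle x_n-x_{n+1},v_n\rangle.\tag{2.23}$$
Since $r_n/2\le(\frac45+o(1))\sigma_n$, the first coordinate of $y_n$ has sign $(-1)^n$. So $v_n$ is the gradient of the convex function $|s|/2-t$ at $y_n$, and the pairs $(y_n,v_n)$, $n\ge1$, form a monotone set.

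Add the pairs $(y_0,v_0)=(2x_1,-\frac12Jx_1)$ and $((0,3),0)$. Their monotonicity products with the earlier pairs are $\frac12+o(1)$ and $2+o(1)$. Their product with each other is $\frac12+o(1)$. So for small $\epsilon$ the enlarged set has a maximal monotone extension $A\subset E\times E^*$, and $A$ has a zero point.

Put $x_0=0$ and $r_0=4$. Then $y_n=Q^A_{r_n}x_n$ for all $n\ge0$. We have $H_0=\{u:\langle u-x_1,Jx_1\rangle\ge0\}$, so the first iterate is $x_1$. For $n\ge1$, by construction and (2.23),
$$W_n=\{u:\langle u-x_{n+1},Jx_n\rangle\ge0\},\qquad H_n=\{u:\langle u-x_{n+1},-v_n\rangle\ge0\}.$$
The ratio of the first to the second coordinate of $Jx_{n+1}$ is small and has sign $(-1)^{n+1}$. It therefore lies between the corresponding ratios for $Jx_n$ and $-v_n$. So $Jx_{n+1}$ is a nonnegative combination of these two vectors, and $x_{n+1}=Q_{H_n\cap W_n}0$ by Lemma 1.1(ii). Thus $\{x_n\}$ is the sequence generated by (2.1).

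Every zero point $u$ satisfies $\langle u-y_0,Jy_0\rangle\ge0$ by monotonicity. So $\|u\|\ge\|y_0\|=2+o(1)$, whereas $\|x_n\|=1+o(1)$. Finally, replacing $A$ by $\lambda A$ and $r_n$ by $r_n/\lambda$ does not change the iterates. For small $\lambda>0$ the new parameters are at least $\rho_n$.

(ii) Let $x_0=\phi_1$. Put $\xi=J\phi_2$ if $p<2$, and $\xi=J\phi_1$ if $p\ge2$. Choose $\epsilon\in(0,1]$ with $(\epsilon r_n)^q\le1-\beta_n$ for all $n$. Let $A$ be the subdifferential of $u\mapsto\epsilon\max\{0,3-\langle u,\xi\rangle\}$. Then $A^{-1}0\ne\emptyset$ and $x_0\notin A^{-1}0$.

If $x_n=x_0$, then $Jy_n=Jx_0+\epsilon r_n\xi$. Hence $\|y_n\|\ge1$ and $D(x_0,y_n)\le\frac12(\epsilon r_n)^q$. As $z_n=\beta_ny_n$,
$$G_n(x_0)=\beta_n\big[\tfrac12(1-\beta_n)\|y_n\|^2-D(x_0,y_n)\big]\ge0.$$
So $x_0\in H_n\cap W_n$ and $x_{n+1}=x_0$. □

Theorems 2.2 and 2.3 together settle the case of power bounds.

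**Corollary 2.1** *Let $E=L^p$ with $1<p<\infty$ and $\dim E\ge2$, and let $a,b\ge0$. The scheme* (2.1) *converges to $Q_{A^{-1}0}x_0$ for all $A$, $x_0$, bounded $\{e_n\}$ and all parameters with*
$$\limsup\alpha_n<1,\qquad r_n\ge(n+1)^{-a},\qquad1-\beta_n\le(n+1)^{-b}$$
*if and only if $a\le\frac12$ and $b>a\max\{2,p/(p-1)\}$.*

**Remark 2.2** In Hilbert space the conditions become $a\le\frac12$ and $b>2a$. For $p<2$, the one-step estimate (2.7) alone reaches only $a\le1-1/p$. The full range comes from the block argument, which finds steps whose progress controls $N_{x_m}$ in the particular direction $Jx_m-Jx_0$.

**Remark 2.3** With the norm $(\|u\|_p^p+\sum_i\|\partial_iu\|_p^p)^{1/p}$, the space $W^{1,p}(\Omega)$ is a closed subspace of an $L^p$ space, and Theorem 2.3 applies to it. Theorem 2.2 applies to every initial point if $p\ge2$. If $p<2$, it applies to $x_0=0$ and yields the zero point of least norm. For $p<2$ we leave open whether arbitrary initial points are allowed in proper subspaces, and whether the nonincreasing lower bound can be replaced by $\sum\hat r_n^2=\infty$.
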